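# ON THE UNIFORMITY HYPOTHESIS IN DANSKIN'S THEOREM, WITH AN APPLICATION TO SADDLE VALUES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Envelope theorem, directional derivative, analytic functions, growth condition, saddle point.

## 1. INTRODUCTION

### 1.1. *The question and earlier work*

Let $\bar J(u)=\sup_{v\in V}J(u,v)$, with $u$ in a Banach space. Write $\hat V(u)$ for the set of maximizers, $\mathscr W(u)$ for the set of maximizing sequences, and $D_1J(u,v;h)$ for the one-sided derivative in $u$ along $h$. Extending Danskin [1], Bernhard and Rapaport [2, theorems D1 and D2] obtained the following result.

THEOREM 1 (Bernhard–Rapaport). Let $t\mapsto J(u+th,v)$ be continuous, with a bounded right derivative, for small $t\ge0$.

(i) If $V$ is compact, and $J(u+th,v)$ and $D_1J(u+th,v;h)$ are upper semicontinuous (u.s.c.) in $(t,v)$ at every point $(0,v)$, then
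$$D\bar J(u;h)=\max_{v\in\hat V(u)}D_1J(u,v;h).\tag{1.1}$$

(ii) Let $V$ be arbitrary and $\bar J(u)$ finite. If, uniformly in $v$, the derivative is bounded, is u.s.c. at $t=0$, and is the limit of the difference quotients at $t=0$, then
$$D\bar J(u;h)=\sup_{\{v_n\}\in\mathscr W(u)}\ \limsup_{n\to\infty}D_1J(u,v_n;h).\tag{1.2}$$

Both statements control the difference quotients uniformly in $v$, at least from above and near the maximizers. So do the other standard versions. Clarke [3] assumes a jointly u.s.c. generalized gradient, and Milgrom and Segal [4] assume equidifferentiability. The differentiability of the supremum on $\ell^\infty$ [5, 6] applies to uniformly convergent quotients. The recent theorem of Katzourakis [7] on essential suprema assumes essentially uniform continuity of the derivative. Oyama and Takenawa [8] showed that such hypotheses cannot simply be deleted, even when $J$ is continuous and the maximizer is unique. For $J$ convex in $u$ there are general subdifferential formulas [9], which are not our subject.

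We show that uniformity can be deleted in those components of $v$ on which $J$ depends analytically, provided the maximum is not infinitely flat in these components. Call a family of $C^\infty$ functions $F$ on an open subset $Y$ of a Banach space *uniformly analytic* if, for one constant $M$,
$$|D^jF(y)(w,\dots,w)|\le M^{j+1}j!\qquad(j\ge0,\ y\in Y,\ \|w\|\le1).$$
Holomorphic extensions with a common bound to a complex neighborhood of fixed width suffice. The simplest form of the result is the following.

THEOREM 2. Let $V$ be a compact subanalytic subset of an open set $Y\subset\mathbb R^m$. Suppose that the functions $J(u+th,\cdot)$, $0\le t\le1$, are uniformly analytic on $Y$, and that $D_1J(u,v;h)$ exists for each $v\in Y$. Then, for some $\delta>0$,
$$\bar J(u+th)=\max_{v\in\hat V(u)}J(u+th,v)+O(t^{1+\delta}).$$
In particular, (1.1) holds if $\hat V(u)$ is finite.

No bound or semicontinuity is required of the derivative, and it need exist only at $t=0$. For example, take $V=[-1,1]$, $J(0,v)=-v^2$ and, for $0<t\le 1$,
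$$J(t,v)=-v^2+t-t(1+v\log t)\,t^{v^2}.\tag{1.3}$$
These functions are entire in $v$ and uniformly bounded for $|\operatorname{Re}v|\le3$, $|\operatorname{Im}v|\le1/2$. The derivative at $t=0$ is $0$ for $v=0$ and $1$ elsewhere. The difference quotients are unbounded above near $(0,0)$. None of the results just quoted gives the derivative of $\bar J$, and the right side of (1.2) equals $1$. Theorem 2 gives the true value, $0$.

The main results are theorems A1 and A2 of section 2. There $v=(x,y)$, with $x$ in a topological space and $y$ an analytic variable in a Banach space. They contain the two parts of theorem 1 as the case where $y$ is absent. Section 3 replaces analyticity by finite smoothness, at the price of a Hölder bound in $t$ and a stronger growth condition. Section 4 proves three converses.

- When $y$ is absent, the hypotheses on the derivative in $x$ are necessary for the formulas to hold for every $J(u,\cdot)$. For (1.1), this is proved for $V$ compact metric.
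- When $x$ is absent and $V$ is compact in a Hilbert space, finiteness of $\hat V(u)$ and the growth conditions are necessary and sufficient for (1.1) to hold throughout the classes considered.
- In theorem 2, the bound $j!$ cannot be relaxed to $j!\,m_j^j$ for any sequence $m_j\to\infty$.

Section 5 treats saddle values.

Two classical ideas are used. Playing a growth condition against the Lipschitz constant of a perturbation is standard in stability theory [10, section 4.4], and Hölder paths are used to differentiate optimal values in [11]. Passing from pointwise to nearly uniform bounds on polynomials is Leja's polynomial lemma, a relative of Hartogs' lemma; see [12], and [13] for analytic functions in infinite dimension. We prove the version needed. To our knowledge, its use for envelope theorems and the exact conditions of section 4 are new.

### 1.2. *Standing framework*

Fix $u$ and $h$, and let $0<t\le1$. Let $X$ be a topological space, $Y$ an open subset of a real Banach space $\mathscr Y$, and $V$ a nonempty subset of $X\times Y$. The functions $J(u,\cdot)$ and $J(u+th,\cdot)$ are real valued on $X\times Y$. The supremum $\bar J$ is taken over $V$, and $\bar J(u)$ is finite. Put
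$$f_t(v)=J(u+th,v)-J(u,v),\qquad \gamma(v)=\bar J(u)-J(u,v),$$
$$\Delta(t)=\frac{\bar J(u+th)-\bar J(u)}t=\frac1t\sup_{V}\,(f_t-\gamma).$$
We write $d(v)=D_1J(u,v;h)=\lim_{t\to0}f_t(v)/t$ when this limit exists and is finite.

Fix a point $y_0\in Y$ and a nonempty compact set $S\subset Y$. Put
$$F_{t,x}(y)=f_t(x,y)-f_t(x,y_0).$$
For $v=(x,y)$, let $r(v)=\operatorname{dist}(y,S)$, and let $\tilde v=(x,s)$, where $s$ is a point of $S$ nearest to $y$.

We say that *$x$ is absent* if $X$ is a point. We say that *$y$ is absent* if $\mathscr Y=\{0\}$ and $V=X$; then $F_{t,x}=0$, $r=0$ and $\tilde v=v$. The following weak condition will serve to localize the near maximizers.

*Hypothesis H.* $\ \limsup_{t\to0}\sup_Vf_t\le0$.

## 2. THE ANALYTIC CASE

### 2.1. *Two lemmas*

Let $P$ be a real polynomial of degree at most $N$, let $|P|_\infty$ be its maximum modulus on $[-1,1]$, and let $\varepsilon>0$. We use four classical inequalities [14].

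- (Markov) $|P'|_\infty\le N^2|P|_\infty$.
- (Chebyshev) The coefficient of degree $N$ has modulus at most $2^N|P|_\infty$.
- (Bernstein) $|P(z)|\le e^{\varepsilon N}|P|_\infty$ for complex $|z|\le\varepsilon$.
- (Remez) $|P|_\infty\le e^{\varepsilon N}\sup_E|P|$ if $E\subset[-1,1]$ is closed and has measure at least $4/(1+\cosh\varepsilon)$. This number is less than $2$.

The first lemma is an inequality of Landau–Kolmogorov type.

LEMMA 1. Let $k>1$ be real, let $\ell$ be the largest integer less than $k$, and let $\varphi\in C^\ell[-\rho,\rho]$. If
$$|\varphi^{(\ell)}(a)-\varphi^{(\ell)}(0)|\le\Lambda|a|^{k-\ell}\quad\text{and}\quad|\varphi(a)-\varphi(0)|\le\Lambda\rho^k\qquad(|a|\le\rho),$$
then $|\varphi'(0)|\le2\ell^2\Lambda\rho^{k-1}$.

*Proof of the lemma.* The Taylor polynomial of degree $\ell$ of $\varphi-\varphi(0)$ approximates it within $\Lambda\rho^k$. This polynomial is therefore bounded by $2\Lambda\rho^k$ on $[-\rho,\rho]$, and Markov's inequality applies.

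LEMMA 2. Let $(F_i)$ be uniformly analytic on $Y$, and let $t_i\in(0,1]$. Suppose that
$$\sup_i|F_i(y)|/t_i<\infty\qquad\text{for each }y\in Y.$$
Let $Z\subset Y$ be compact and $0<\theta<1$. Then there are $\rho,C>0$ such that the $\rho$-neighborhood of $Z$ lies in $Y$ and, on this neighborhood,
$$|F_i(y)|+\|DF_i(y)\|\le Ct_i^\theta\qquad\text{for all }i.$$
In particular, $F_i$ is Lipschitz on $Z$ with a constant $C't_i^\theta$.

*Proof of the lemma.* By compactness, it is enough to obtain the bound near one point. After a translation, a dilation and a division by $M$, we may assume that this point is $0$, that $Y$ contains the ball of radius $2$, and that $|D^jF_i(y)(w,\dots,w)|\le e^{-j}j!$ for $\|w\|\le1$. Let $B$ be the closed unit ball. Choose $\varepsilon\in(0,1/2)$ and an integer $k\ge2$ with $(1-2\varepsilon)(1-1/k)\ge\theta$.

Let $N_i=\lfloor\log(1/t_i)\rfloor$, so that $e^{\varepsilon N_i}\le t_i^{-\varepsilon}$. Let $P_i=\sum_{j\le N_i}H_{ij}$ be the Taylor polynomial of $F_i$ at $0$, with $H_{ij}$ homogeneous of degree $j$. Taylor's formula gives
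$$|F_i-P_i|\le e^{-N_i-1}\le t_i\quad\text{on }B.\tag{2.1}$$
Hence $\sup_i|P_i(y)|/t_i<\infty$ for each $y\in B$.

Fix $w\in B$. The closed sets $\{a\in[-1,1]:|P_i(aw)|\le Lt_i\text{ for all }i\}$ increase to $[-1,1]$ as $L\to\infty$, so their measures tend to $2$. By Remez's inequality, there is an integer $L$, depending on $w$, such that
$$\max_{|a|\le1}|P_i(aw)|\le Lt_i^{1-\varepsilon}\qquad\text{for all }i.\tag{2.2}$$
For given $L$, the set of $w\in B$ satisfying (2.2) is closed. By Baire's theorem, one value of $L$ serves for all $w$ in a closed ball $B(w_0,\eta)\subset B$.

Put $\beta=1-2\varepsilon$. Apply Bernstein's inequality to $a\mapsto P_i(aw)$, and then Cauchy's estimate on $|z|=\varepsilon$. This gives
$$|H_{ij}(w)|\le Lt_i^\beta\varepsilon^{-j}\qquad(w\in B(w_0,\eta)).$$
For $w\in B$, the polynomial $a\mapsto H_{ij}(w_0+a\eta w)$ has degree at most $j$, and its coefficient of degree $j$ is $\eta^jH_{ij}(w)$. Chebyshev's inequality yields
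$$|H_{ij}(w)|\le Lt_i^\beta\,(2/\varepsilon\eta)^j\qquad(w\in B).$$
Let $\sigma=\varepsilon\eta/8$. Summing over $j$ and using (2.1), we obtain
$$|F_i(y)|\le(2L+1)t_i^\beta\qquad(\|y\|\le2\sigma).$$

For $\|y\|\le\sigma$ and $w\in B$, apply lemma 1 to $a\mapsto F_i(y+aw)$ on $|a|\le\sigma t_i^{\beta/k}$, with $\Lambda=\max\{k!,\,2(2L+1)\sigma^{-k}\}$. It gives $\|DF_i(y)\|\le Ct_i^{\beta(1-1/k)}\le Ct_i^\theta$.

For the last assertion, use the bound on $DF_i$ for two points of $Z$ at distance less than $\rho$, and the bound on $F_i$ otherwise.

### 2.2. *The case with compactness*

*Hypotheses A.*

A.1. The family $(F_{t,x})$ is uniformly analytic on $Y$.

A.2. For each $y\in Y$, $\ \sup_x|F_{t,x}(y)|=O(t)$ as $t\to0$. The constant, and the range of $t$ in which it is valid, may depend on $y$ in any way.

A.3. There are $c>0$ and $p>1$ such that $\gamma(v)\ge c\min\{1,r(v)\}^p$ on $V$.

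*Hypotheses K.*

K.1. Every maximizing sequence has a cluster point in $\hat V(u)$.

K.2. At every $\hat v\in\hat V(u)$, the derivative $d(\hat v)$ exists, and
$$\limsup_{t\to0,\ z\to\hat v,\ z\in X\times S}\ f_t(z)/t\le d(\hat v).$$

*Remark.* Only points of $X\times S$ enter K.2. If $x$ is absent and $S$ is finite, then A.2 and K.2 both follow from A.1 and the mere existence of $d$ on $Y$.

THEOREM A1. Under hypotheses H, A and K, the derivative $D\bar J(u;h)$ exists and is given by (1.1).

*Proof.* We compare each near maximizer $v$ with the point $\tilde v$.

PROPOSITION 1. There are $\theta\in(0,1)$ and $\rho,C>0$ such that, with $q=1/(1-\theta)$,
$$|f_t(v)-f_t(\tilde v)|\le Ct^\theta r(v)\qquad\text{whenever }r(v)<\rho,\tag{2.3}$$
$$\forall\Lambda>0\ \ \exists\varepsilon>0:\qquad v\in V,\ \gamma(v)\le\varepsilon\ \Longrightarrow\ \Lambda r(v)^q\le\gamma(v).\tag{2.4}$$

*Proof of the proposition.* Choose $\theta$ so that $q>p$. By A.3, small values of $\gamma(v)$ force $r(v)$ to be small, and then $\gamma(v)\ge cr(v)^p\ge\Lambda r(v)^q$. This is (2.4).

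By A.1 and A.2, $\sup_{t,x}|F_{t,x}(y)|/t$ is finite for each $y$. Apply lemma 2 with $Z=S$, and integrate the bound on $DF_{t,x}$ along the segment from $y$ to its nearest point in $S$. This gives (2.3).

The rest of the proof uses hypotheses A only through (2.3) and (2.4). Observe that (2.4) gives $r(v_n)\to0$ along every maximizing sequence.

PROPOSITION 2. If $\limsup_{t\to0}\Delta(t)>-\infty$, there are $t_n\to0$ and $\{v_n\}\in\mathscr W(u)$ such that
$$\limsup_{t\to0}\Delta(t)\le\liminf_{n\to\infty}f_{t_n}(\tilde v_n)/t_n.$$

*Proof of the proposition.* By H, $\Delta(t)$ is finite for small $t$. Choose $t_n\to0$ along which $\Delta$ tends to its upper limit, and $v_n\in V$ with
$$f_{t_n}(v_n)-\gamma(v_n)\ge t_n\Delta(t_n)-t_n^2.\tag{2.5}$$
The numbers $\Delta(t_n)$ are bounded below, so H gives $\gamma(v_n)\to0$.

Let $\eta>0$. By Young's inequality, there is $\Lambda$ such that $Ct^\theta r\le\eta t+\Lambda r^q$ for all $t,r\ge0$. For large $n$, (2.3) and (2.4) then give
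$$f_{t_n}(v_n)\le f_{t_n}(\tilde v_n)+\eta t_n+\gamma(v_n).$$
With (2.5), this yields $\Delta(t_n)\le f_{t_n}(\tilde v_n)/t_n+\eta+t_n$. Since $\eta$ is arbitrary, the assertion follows.

PROPOSITION 3. There is $\hat v\in\hat V(u)$ such that
$$\sup_{\hat V(u)}d\le\liminf_{t\to0}\Delta(t)\le\limsup_{t\to0}\Delta(t)\le d(\hat v).$$

*Proof of the proposition.* The set $\hat V(u)$ is nonempty by K.1, and $\Delta(t)\ge f_t(v)/t$ for each of its elements $v$. This gives the first inequality, and shows that proposition 2 applies.

Let $\hat v\in\hat V(u)$ be a cluster point of the resulting sequence $\{v_n\}$. Since $r(v_n)\to0$, it is also a cluster point of $\{\tilde v_n\}$. By K.2, for every $\eta>0$ we have $f_{t_n}(\tilde v_n)/t_n\le d(\hat v)+\eta$ for infinitely many $n$. The last inequality follows.

All the terms in proposition 3 must be equal, which is (1.1). ∎

*Remark.* To recover theorem 1(i), let $y$ be absent, so that hypotheses A hold trivially. Compactness and semicontinuity give K.1. The mean value inequality gives the inequality of K.2 at every point of $V$. A finite covering then gives $f_t\le Ct$ for small $t$, hence H.

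We recall Łojasiewicz's inequality [15, theorem 6.4]. If a continuous subanalytic function $\gamma\ge0$ on a compact subanalytic set has a nonempty zero set $S$, then $\gamma\ge c\operatorname{dist}(\cdot,S)^p$ for some $c>0$ and $p>1$.

*Proof of theorem 2.* Take $S=\hat V(u)$, so that $\gamma\ge cr^p$ on $V$. Fix $\theta\in(1-1/p,1)$. Lemma 2, applied to $(f_t)$ with $Z=V$, gives for every $v\in V$
$$J(u+th,v)-J(u+th,\tilde v)\le C't^\theta r(v)-cr(v)^p\le C''t^{\theta p/(p-1)}.$$
The last exponent exceeds $1$, and $\tilde v\in\hat V(u)\subset V$. This proves the expansion. If $\hat V(u)$ is finite, it remains only to differentiate a maximum of finitely many functions that agree at $t=0$. ∎

If the pointwise expansions have a remainder of higher order, no restriction on the maximizers is needed.

COROLLARY. Let $x$ be absent, $V$ compact, $J(u,\cdot)$ u.s.c. on $V$, and $(f_t)$ uniformly analytic on $Y$. Suppose that, for some $\delta>0$ and each $y\in Y$,
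$$f_t(y)=t\,d(y)+O(t^{1+\delta}),$$
with constants depending on $y$. Then (1.1) holds.

*Proof.* Apply lemma 2 to the functions $2f_{t/2}-f_t$, with weights $t^{1+\delta}$ and with $\theta(1+\delta)=1+\delta/2$. On $V$ this gives
$$|f_{t/2}/(t/2)-f_t/t|\le Ct^{\delta/2}.$$
Summing over $t,t/2,t/4,\dots$ shows that $f_t/t\to d$ uniformly on $V$. In particular, $d$ is continuous on $V$. Now regard $V$ as the space $X$, with $y$ absent. Hypotheses H and K hold, and theorem A1 applies. ∎

### 2.3. *The case without compactness*

*Hypotheses E.* The derivative $d$ exists and is bounded on $X\times S$, and the error $e_t=f_t/t-d$ satisfies the following two conditions.

E.1. $\limsup_{t\to0}\ \sup_{X\times S}e_t\le0$.

E.2. For every sequence $\{z_n\}$ in $X\times S$, $\ \liminf_{t\to0}\ \limsup_{n\to\infty}e_t(z_n)\ge0$.

Condition E.2 is a one-sided form of Arzelà's quasi-uniform convergence.

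THEOREM A2. Under hypotheses H, A and E, the derivative $D\bar J(u;h)$ exists, and
$$D\bar J(u;h)=\sup_{\{v_n\}\in\mathscr W(u)}\ \limsup_{n\to\infty}D_1J(u,\tilde v_n;h).\tag{2.6}$$

*Proof.* Propositions 1 and 2 did not use K, so they remain available. Let $\{v_n\}$ be maximizing, and pass to a subsequence along which $d(\tilde v_n)$ tends to its upper limit $\lambda$. For fixed $t$, (2.3) gives $f_t(v_n)-f_t(\tilde v_n)\to0$. Hence
$$\Delta(t)\ge\limsup_n\frac{f_t(v_n)-\gamma(v_n)}t=\lambda+\limsup_ne_t(\tilde v_n).$$
By E.2, $\liminf_{t\to0}\Delta(t)\ge\lambda$. So this lower limit is at least the right side of (2.6).

Conversely, for the sequences supplied by proposition 2, E.1 gives $\limsup_{t\to0}\Delta(t)\le\limsup_nd(\tilde v_n)$. ∎

*Remark.* When $y$ is absent, (2.6) is (1.2), and the hypotheses of theorem 1(ii) imply H and E. When $y$ is present, $\tilde v_n$ cannot be replaced by $v_n$, as example (1.3) shows.

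## 3. THE CASE OF FINITE SMOOTHNESS

Let $k>1$ be real, let $\ell$ be the largest integer less than $k$, and let $0<\alpha\le1$. Put
$$\theta=\alpha(1-1/k),\qquad q=1/(1-\theta).$$

*Hypotheses F.*

F.1. The functions $F_{t,x}$ are $C^\ell$ on $Y$. Their derivatives of order $\ell$ are Hölder of exponent $k-\ell$, with a common constant $M$.

F.2. $|F_{t,x}(y)|\le Mt^\alpha$ for all $t,x,y$.

F.3. The growth condition (2.4) holds with this value of $q$.

THEOREM F. Theorems A1 and A2 remain true when hypotheses A are replaced by hypotheses F.

*Proof.* Only (2.3) has to be checked. Choose $\rho$ so that the $2\rho$-neighborhood of $S$ lies in $Y$. Let $\operatorname{dist}(y,S)<\rho$ and $\|w\|\le1$. Apply lemma 1 to $a\mapsto F_{t,x}(y+aw)$ on $|a|\le\rho t^{\alpha/k}$, with $\Lambda=M\max\{1,2\rho^{-k}\}$. It gives $\|DF_{t,x}(y)\|\le Ct^\theta$, and (2.3) follows by integration. ∎

For $\alpha=1$ we have $q=k$. Thus growth of any order $p<k$ suffices.

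COROLLARY. Let $x$ be absent, $V\subset Y\subset\mathbb R^m$ with $V$ compact, and $J(u,\cdot)$ u.s.c. on $V$. Suppose that $d$ exists on $V$, that $|f_t|\le Mt$ on $Y$, and that F.1 holds for some $k>2$. Then (1.1) holds for $J(u,v)+\langle b,v\rangle$, for almost every $b\in\mathbb R^m$.

*Proof.* The function $\Phi(b)=\max_V[J(u,v)+\langle b,v\rangle]$ is convex and Lipschitz. By Alexandrov's theorem, it has a second order expansion at almost every $b$. At such a point there is $\Lambda>0$ with
$$\Phi(b+w)\le\Phi(b)+\langle\nabla\Phi(b),w\rangle+\Lambda|w|^2\qquad\text{for all }w.$$
The function $\gamma$ of the tilted problem satisfies $\Phi(b)-\gamma(v)+\langle w,v\rangle\le\Phi(b+w)$. Optimizing in $w$ gives $\gamma(v)\ge|v-\nabla\Phi(b)|^2/4\Lambda$. So $\nabla\Phi(b)$ is the only maximizer, and theorem F applies with $S=\{\nabla\Phi(b)\}$. ∎

## 4. NECESSITY OF THE HYPOTHESES

Here we write $J(u,\cdot)=g$ and $J(u+th,\cdot)=g+f_t$. We first fix the increments $f_t$ and vary $g$. We then fix $g$ and vary the increments.

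### 4.1. *The conditions in $x$*

THEOREM N1. Let $y$ be absent. Fix increments $f_t$ that satisfy H and for which $d$ exists on $V$.

(i) Let $V$ be compact metric. Then (1.1) holds for every real u.s.c. function $g$ if and only if the inequality of K.2 holds at every point of $V$.

(ii) Let $V$ be any set, and let $d$ be bounded. Then (1.2) holds for every bounded function $g$ if and only if E.1 and E.2 hold.

*Proof.* Sufficiency is contained in theorems A1 and A2. For necessity we construct $g$, giving it the value $-1$ wherever no other value is specified.

Suppose the inequality of K.2 fails at $\hat v$. There are $\eta\in(0,1)$, $t_n\to0$ and $v_n\to\hat v$ with $f_{t_n}(v_n)\ge t_n(d(\hat v)+2\eta)$. Since $d(\hat v)$ exists, we may take the $v_n$ distinct and different from $\hat v$. Put $g(\hat v)=0$ and $g(v_n)=-\eta t_n$. Then $g$ is u.s.c. and has the single maximizer $\hat v$, but $\Delta(t_n)\ge d(\hat v)+\eta$.

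Suppose E.1 fails. There are $\eta>0$, $t_n\to0$ and $v_n$ with $e_{t_n}(v_n)\ge\eta$. Since $e_t\to0$ pointwise, we may take the $v_n$ distinct, and we may assume $d(v_n)\to\lambda$. Put $g(v_n)=-t_n^2$. The right side of (1.2) is $\lambda$, whereas $\liminf_n\Delta(t_n)\ge\lambda+\eta$.

Suppose E.2 fails. There are $\eta>0$, $\tau_j\to0$ and $\{z_n\}$ such that $\limsup_ne_{\tau_j}(z_n)<-2\eta$ for all $j$. Again no point occurs infinitely often, so we may take the $z_n$ distinct, with $d(z_n)\to\lambda$. By H, there is a subsequence $\{t_j\}$ of $\{\tau_j\}$ with
$$\sup_Vf_{t_j}-1/j\le t_j(\lambda-\eta).$$
Next choose a subsequence $\{v_i\}$ of $\{z_n\}$ such that $f_{t_j}(v_i)\le t_j(\lambda-\eta)$ whenever $j<i$. Put $g(v_i)=-1/i$. Every point of $V$ either satisfies $g\le-1/j$ or is some $v_i$ with $i>j$. Hence $\Delta(t_j)\le\lambda-\eta$, whereas the right side of (1.2) is $\lambda$. ∎

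### 4.2. *The growth conditions*

The remaining examples come from one construction. Fix a smooth function $\chi$ with support in $(1/2,2)$, with $0\le\chi\le1$ and $\chi(1)=1$. Given functions $\Psi_n$ on $Y$ and positive numbers $t_n\to0$, pass to a subsequence with $t_n\le1/2$ and with consecutive ratios at most $1/4$. Put
$$f_t=\sum_n\chi(t/t_n)\,\Psi_n.\tag{4.1}$$
For each $t$, at most one term is nonzero. Moreover $f_{t_n}=\Psi_n$, and $f_{2t_n}=0$, so that $\Delta(2t_n)=0$.

If $\Psi_n(y)=o(t_n)$, then $t\mapsto f_t(y)$ is $C^1$ on $[0,1]$ and $d(y)=0$. If $\Psi_n(y)=o(t_n^j)$ for every $j$, this map is $C^\infty$. Finally, if there are points $v_n\in V$ with
$$\Psi_n(v_n)\ge\gamma(v_n)+t_n,\tag{4.2}$$
then $\Delta(t_n)\ge1$, and $D\bar J(u;h)$ does not exist.

THEOREM N2. Let $x$ be absent, and let $V$ be a compact subset of an open ball $Y$ of a Hilbert space. Fix a real function $g$, u.s.c. on $V$, and take $S=\hat V(u)$. Consider increments for which $d$ exists on $Y$.

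(i) Formula (1.1) holds for all such increments that are uniformly analytic on $Y$ if and only if $\hat V(u)$ is finite and A.3 holds.

(ii) Fix $k>1$ and $0<\alpha\le1$. Formula (1.1) holds for all such increments that satisfy F.1 and $|f_t|\le Mt^\alpha$, for some $M$, if and only if $\hat V(u)$ is finite and F.3 holds.

When the condition fails, the corresponding class contains increments, $C^1$ in $t$ for each $y$, for which $D\bar J(u;h)$ does not exist.

*Proof.* Sufficiency follows from theorems A1 and F. Indeed K.1 holds by compactness, K.2 holds because $S$ is finite, and in case (i) H follows from lemma 2.

*Necessity in* (i). There are $\hat v\in\hat V(u)$ and points $v_n\in V$, with $n\ge2$ ranging over an infinite set, such that
$$0<r_n:=\|v_n-\hat v\|<1,\qquad r_n\to0,\qquad\gamma(v_n)\le r_n^n.$$
If $\hat V(u)$ is infinite, take for $\hat v$ an accumulation point of it. If A.3 fails, choose $v_n$ with $\gamma(v_n)<n^{-1}\min\{1,r(v_n)\}^n$ and extract a convergent subsequence. Put $t_n=r_n^n$ and
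$$\Psi_n(y)=2t_nr_n^{-2}\,\langle y-\hat v,v_n-\hat v\rangle\ t_n^{\|y-v_n\|^2}.$$
Then $\Psi_n(v_n)=2t_n$, so (4.2) holds. Also $\Psi_n(\hat v)=0$ and, for $y\ne\hat v$,
$$|\Psi_n(y)|/t_n\le2\|y-\hat v\|\,r_n^{\,n\|y-v_n\|^2-1}\to0.$$

For $y\in Y$ and $\|w\|\le1$, the function $a\mapsto\Psi_n(y+aw)$ extends to an entire function of $z$. For $|z|\le1/2$, the exponent $\|y-v_n\|^2+2z\langle y-v_n,w\rangle+z^2\|w\|^2$ has real part at least $-1/4$. The extension is therefore bounded there by $Cr_n^{3n/4-1}\le C$. By Cauchy's estimates, the increments (4.1) are uniformly analytic.

*Necessity in* (ii). In the same way we find $\Lambda>0$, $\hat v\in\hat V(u)$ and $v_n\to\hat v$, with $0<r_n=\|v_n-\hat v\|<1$ and $\gamma(v_n)\le\Lambda r_n^q$. Put $t_n=r_n^q$ and $\rho_n=t_n^{\alpha/k}$. Since $\alpha/k\le1-\theta$, we have $\rho_n\ge r_n$. Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put
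$$\Psi_n(y)=(\Lambda+1)\,t_n^\alpha\,\Big\langle\frac{y-\hat v}{\rho_n},\frac{v_n-\hat v}{r_n}\Big\rangle\,\psi\Big(\frac{\|y-\hat v\|^2}{\rho_n^2}\Big).$$
Then $\|D^j\Psi_n\|\le C_jt_n^\alpha\rho_n^{-j}$ for each $j\ge0$. The case $j=0$ gives $|f_t|\le Mt^\alpha$. Interpolation between $j=\ell$ and $j=\ell+1$ gives F.1, because $t_n^\alpha\rho_n^{-k}=1$. For each $y$, $\Psi_n(y)=0$ for large $n$. Finally, $\Psi_n(v_n)=(\Lambda+1)t_n^\theta r_n=(\Lambda+1)t_n$, which gives (4.2). ∎

### 4.3. *Analyticity*

THEOREM N3. Let $m_j\ge1$ tend to infinity. There is a continuous function $J$ on $[0,1]\times(-2,2)$, with $J(0,v)=-v^2$, which is $C^\infty$ in $t$ for each $v$ and satisfies
$$|\partial_v^jJ(t,v)|\le M^{j+1}j!\,m_j^j\qquad(j\ge0),$$
and for which $\max_{|v|\le1}J(t,v)$ has no right derivative at $t=0$.

*Proof.* Let $\varphi_n(v)=ve^{-nv^2}$, and let $B_n$ be the supremum of $|\varphi_n^{(j)}(v)|/(j!\,m_j^j)$ over $j\ge0$ and $|v|<2$. Cauchy's estimate on a circle of radius $\sigma\le1$ gives $|\varphi_n^{(j)}(v)|\le3j!\,\sigma^{-j}e^{n\sigma^2}$. Fix $N$, and take $\sigma=n^{-1/2}$ for $j<N$ and $\sigma=1/m_j$ for $j\ge N$. Then
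$$B_n\le3\max\Big\{e\,n^{N/2},\ \exp\big(n/\inf_{j\ge N}m_j^2\big)\Big\}.$$
Since $N$ is arbitrary, $\log(1+B_n)=o(n)$.

Use (4.1) with
$$a_n=\frac1{n(1+B_n)},\qquad t_n=a_n^3,\qquad\Psi_n=a_n\varphi_n.$$
The required bounds hold because $a_nB_n\le1$, and $J$ is continuous because $|\Psi_n|\le2a_n\to0$. Since $t_n=e^{-o(n)}$, we have $\Psi_n(v)=o(t_n^j)$ for every $v$ and every $j$. At $v_n=a_n/2$ we have $\Psi_n(v_n)-v_n^2\sim a_n^2/4$, so (4.2) holds for large $n$. ∎

The choice $m_j=\log(j+e)$ shows that quasi-analyticity is not enough in theorem 2.

## 5. APPLICATION TO SADDLE VALUES

The classical formula for the derivative of a saddle value, due to Correa and Seeger [16], assumes joint semicontinuity properties of the derivative in the parameter. For uniformly analytic games with a unique saddle point, these can be omitted.

*Hypotheses G.*

G.1. $V_1$ and $V_2$ are nonempty compact convex subanalytic subsets of Euclidean spaces. For $0\le t\le1$, the function $L(t,a,b)$ is convex in $a\in V_1$ and concave in $b\in V_2$.

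G.2. The functions $L(t,\cdot,\cdot)$ are uniformly analytic on an open set $Y\supset V_1\times V_2$. At each point of $Y$, $L$ has a right derivative in $t$ at $t=0$.

G.3. $L(0,\cdot,\cdot)$ has a single saddle point $(\hat a,\hat b)$ on $V_1\times V_2$.

THEOREM G. Under hypotheses G, the value $W(t)=\min_{V_1}\max_{V_2}L(t,a,b)$ satisfies
$$W(t)=L(t,\hat a,\hat b)+O(t^{1+\delta})$$
for some $\delta>0$. In particular, its right derivative at $0$ exists and equals that of $L(\cdot,\hat a,\hat b)$.

*Proof.* The function
$$\Gamma(a,b)=\max_{b'\in V_2}L(0,a,b')-\min_{a'\in V_1}L(0,a',b)$$
is continuous, subanalytic and nonnegative, and it vanishes only at $(\hat a,\hat b)$. Hence $\Gamma(a,b)\ge c|(a,b)-(\hat a,\hat b)|^p$ for some $c>0$ and $p>1$. Choose $\theta<1$ with $\theta(1+1/p)=1+\delta>1$.

Let $f_t=L(t,\cdot,\cdot)-L(0,\cdot,\cdot)$. By lemma 2, both the supremum of $|f_t|$ and the Lipschitz constant of $f_t$ on $V_1\times V_2$ are at most $Ct^\theta$.

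By the minimax theorem [17], $L(t,\cdot,\cdot)$ has a saddle point $(a_t,b_t)$. It satisfies $\Gamma(a_t,b_t)\le2Ct^\theta$, so it lies within $O(t^{\theta/p})$ of $(\hat a,\hat b)$. The saddle inequalities at $t$ and at $0$ now give
$$W(t)\le L(t,\hat a,b_t)\le L(0,\hat a,\hat b)+f_t(\hat a,b_t)=L(t,\hat a,\hat b)+O(t^{1+\delta}),$$
$$W(t)\ge L(t,a_t,\hat b)\ge L(0,\hat a,\hat b)+f_t(a_t,\hat b)=L(t,\hat a,\hat b)+O(t^{1+\delta}).$$
∎

## REFERENCES

1. DANSKIN J. M., *The Theory of Max-Min*. Springer, Berlin (1967).
2. BERNHARD P. & RAPAPORT A., On a theorem of Danskin with an application to a theorem of Von Neumann–Sion, *Nonlinear Analysis* **24**, 1163–1181 (1995).
3. CLARKE F. H., Generalized gradients and applications, *Trans. Amer. Math. Soc.* **205**, 247–262 (1975).
4. MILGROM P. & SEGAL I., Envelope theorems for arbitrary choice sets, *Econometrica* **70**, 583–601 (2002).
5. RÖMISCH W., Delta method, infinite dimensional, in *Encyclopedia of Statistical Sciences*. Wiley, New York (2004).
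6. CÁRCAMO J., CUEVAS A. & RODRÍGUEZ L.-A., Directional differentiability for supremum-type functionals: statistical applications, *Bernoulli* **26**, 2143–2175 (2020).
7. KATZOURAKIS N., Semi-differentiability of generalised $L^\infty$ envelopes with applications to supremal functionals, arXiv:2609.27918 (2026).
8. OYAMA D. & TAKENAWA T., On the (non-)differentiability of the optimal value function when the optimal solution is unique, *J. Math. Econom.* **76**, 21–32 (2018).
9. HANTOUTE A., LÓPEZ M. A. & ZĂLINESCU C., Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions, *SIAM J. Optim.* **19**, 863–882 (2008).
10. BONNANS J. F. & SHAPIRO A., *Perturbation Analysis of Optimization Problems*. Springer, New York (2000).
11. STURM K., First-order differentiability properties of a class of equality constrained optimal value functions with applications, *J. Nonsmooth Anal. Optim.* **1**, 6034 (2020).
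12. SICIAK J., A generalization of a polynomial lemma of Leja, *Ann. Polon. Math.* **25**, 149–156 (1971).
13. BOCHNAK J. & SICIAK J., Analytic functions in topological vector spaces, *Studia Math.* **39**, 77–112 (1971).
14. BORWEIN P. & ERDÉLYI T., *Polynomials and Polynomial Inequalities*. Springer, New York (1995).
15. BIERSTONE E. & MILMAN P. D., Semianalytic and subanalytic sets, *Publ. Math. IHÉS* **67**, 5–42 (1988).
16. CORREA R. & SEEGER A., Directional derivative of a minimax function, *Nonlinear Analysis* **9**, 13–22 (1985).
17. SION M., On general minimax theorems, *Pacif. J. Math.* **8**, 171–176 (1958).
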